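# Polynomial-Time Learning in Linear Markov Games with a Rarely Observed Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in zero-sum Markov games with linear structure. The learner always sees states and rewards, but it may look at only $n$ of the opponent's actions during $K$ episodes. Existing polynomial-time algorithms for these games read every opponent action, and it has been open whether any such observation is needed. We determine how many are. For both linear games and linear mixture games, we give a polynomial-time algorithm whose regret against the minimax value is $\tilde O(\mathrm{poly}(d,H)(\sqrt K+K/n))$, where $d$ is the dimension and $H$ is the horizon. Under standard cryptographic assumptions, no polynomial-time learner can improve the exponent of $K/n$. About $\sqrt K$ observations are therefore necessary and sufficient for $\sqrt K$ regret in polynomial time. With none, every rate $K^{1-c}$ is computationally out of reach, even on one-step games that are statistically easy.

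## 1 Introduction

In online learning of a *Markov game*, a learner repeatedly meets an opponent that it does not control and tries to earn at least the minimax value. When the state space is large, the usual assumption is that rewards and transitions are linear in known features of the state and the two actions. For *linear* games, Xie et al. (2020) gave a polynomial-time algorithm with $\sqrt K$ regret after $K$ episodes. Chen et al. (2022) developed algorithms for *linear mixture* games. Both works regress on features of the joint action, so the learner must see what the opponent did.

A second line of work removes this requirement. For tabular games with hidden opponent actions, Tian et al. (2021) obtained $K^{2/3}$ regret. Liu et al. (2026a) improved this for moderately non-stationary opponents, and Liu et al. (2026b) reached $\sqrt K$ for arbitrary ones. These bounds grow polynomially with the number of states. Appel and Kosoy (2025) proved $\sqrt K$ bounds for robust MDPs and robust linear bandits, but left computational efficiency aside. To our knowledge, it has remained open whether linear games can be learned in polynomial time without seeing the opponent.

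We answer this question and a quantitative version of it. We allow the learner $n$ *audits*, each of which reveals one past action of the opponent. Regression on $n$ samples has error about $n^{-1/2}$. This suggests regret $K/\sqrt n$, so that $\sqrt K$ regret would need linearly many audits. We show that the polynomial-time rate is instead $\sqrt K+K/n$.

The upper bound uses the rewards of the steps that were not audited. Their sum gives an accurate linear equation for the unknown parameter. The coefficients of this equation are hidden, and we estimate them from the audits. The estimation error matters only through the payoff of the opponent's action against the learner's mixed strategy. Against a maximin strategy this payoff never falls below the value, so its second moment about the value is at most its mean excess. The error can thus be large only when the learner is already ahead.

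Several ingredients are borrowed. Our estimator combines inverse probability weighting with a control variate (Robins et al., 1994). A one-sided variance bound also underlies the small-loss results for label-efficient prediction (Cesa-Bianchi et al., 2005), where the worst-case rate is $K/\sqrt n$. We enclose an ellipsoid in a polytope with $2d$ vertices as in Dani et al. (2008), and count updates by determinant doubling as in Abbasi-Yadkori et al. (2011). The lower bounds follow the cryptographic approach of Kearns and Valiant (1994). The two-action version draws on the link between one-sided learning and DNF formulas (Kalai et al., 2012) and on the use of local generators by Daniely and Vardi (2021). Bai et al. (2020) showed that competing with the *best response* is computationally hard. Our hardness holds for the weaker minimax benchmark.

Section 2 gives the model and the lower bound. Section 3 treats a single layer of the game, and Section 4 combines the layers. Complete proofs are in the Appendix.

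## 2 Preliminaries

### 2.1 Definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\|x\|_G^2=x^\top Gx$, and $x[i]$ for coordinate $i$ of $x$. The maximin value of a matrix $Q$ is $\mathrm{val}\,Q$.

A family of random strings indexed by $\lambda$ is *pseudorandom* if circuits of size $\mathrm{poly}(\lambda)$ distinguish it from uniform strings with advantage $o(1)$.

A *branching program* on a key $\kappa\in\{0,1\}^m$ is an acyclic graph with a source and two sinks $t_0,t_1$. Each non-sink node has two outgoing edges, labelled "$\kappa[i]=0$" and "$\kappa[i]=1$" for some $i$. The output is the index of the sink reached by following true labels from the source.

### 2.2 Markov Games with Audits

The game has layers of states $\mathcal S_1,\dots,\mathcal S_H$, followed by a terminal state, and finite action sets $\mathcal A,\mathcal B$. Each of $K$ episodes begins at an arbitrary state of $\mathcal S_1$. At $s\in\mathcal S_h$, the learner and the opponent simultaneously choose $a$ and $b$. The learner then sees a random reward $r\in[0,1/H]$ and the next state $s'$.

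The learner may also audit past steps to see $b$, at most $n$ times in total. The opponent may use the entire history, including past audits, but not the learner's coins for the current step. Let $T=HK$. With $V^*$ the minimax value function, the regret is
$$\mathrm{Reg}=\sum_{k=1}^K\Big(V^*(s_1^k)-\sum_{h=1}^H r_h^k\Big).$$

For a $[0,1]$-valued function $W$ on layer $h+1$, let $Q_W(s,a,b)=\mathbb E[r+W(s')\mid s,a,b]$. We consider two models.

- **Linear mixture games.** Here $Q_W=\phi_W(s,a,b)^\top\theta_h$ for an unknown $\theta_h\in\mathbb R^d$ and known features $\phi_W=\phi^r(s,a,b)+\sum_{s'}W(s')\phi(s'\mid s,a,b)$.
- **Linear games.** Here $Q_W=\phi(s,a,b)^\top\theta_h(W)$ for known features $\phi$ and an unknown $\theta_h(W)\in\mathbb R^d$.

The vectors $\phi_W,\phi,\theta_h,\theta_h(W)$ have norm at most a known $L\ge1$. For $H=1$, both models simply say that the mean reward is linear. The notation $\tilde O$ hides powers of $\ln(2dLT)$.

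*Polynomial time* means polynomial in $d,H,|\mathcal A|,|\mathcal B|,K$ and $\ln L$. For mixture games, and in the lower bound, it may also be polynomial in the number of states. As is customary, we analyze algorithms in exact arithmetic.

### 2.3 The Limits of Polynomial-Time Learning

Either of the following assumptions suffices for our lower bound.

**Assumption 2.1.** There are polynomials $m(\lambda),N(\lambda)$ with the following property. For every integer $q\ge1$ and $K=\lambda^q$, there are a random key $\kappa\in\{0,1\}^m$ and $N$-node branching programs whose outputs $f_1(\kappa),\dots,f_K(\kappa)$ are pseudorandom.

By the theorem of Barrington (1989), this holds if pseudorandom functions exist in $\mathrm{NC}^1$, where keys may be preprocessed. Such functions exist under the decisional Diffie–Hellman assumption or the hardness of factoring (Naor and Reingold, 2004).

**Assumption 2.2.** For every integer $q\ge1$ there is a constant $\ell$ with the following property. For $K=\lambda^q$ and a uniform key $\kappa\in\{0,1\}^\lambda$, there are pseudorandom bits $f_1(\kappa),\dots,f_K(\kappa)$, each depending on at most $\ell$ bits of $\kappa$.

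This is the existence of local generators with polynomial stretch (Goldreich, 2000; Applebaum and Lovett, 2016).

**Theorem 2.3.** *Fix $q$, let $K=\lambda^q$, and consider a polynomial-time learner with $0\le n\le K$ audits. For all large $\lambda$, there are a game with $H=1$, $L=\sqrt d$ and $K$ initial states, and a fixed Markov opponent, for which the following holds.*

*(i) Under Assumption 2.1, $d=m+1$, both action sets have size $O(N)$, the opponent is minimax optimal, and*
$$\mathbb E\,\mathrm{Reg}\ge \frac{K}{2304\,N^2(n+1)}.$$

*(ii) Under Assumption 2.2, $d=\lambda+1$, $|\mathcal A|=|\mathcal B|=2$, and*
$$\mathbb E\,\mathrm{Reg}\ge \frac{K}{384\,\ell\,4^{\ell}(n+1)}.$$

The proof is in Appendix A. Since $q$ is arbitrary, the theorem excludes regret $\mathrm{poly}(d,|\mathcal A|,|\mathcal B|)K^{1-c}$ for every $c>0$ when $n=0$.

The obstacle is computational. On the same games, EXP4 (Auer et al., 2002) over the maximin policies of the $2^{d-1}$ keys has regret $O(\sqrt{d|\mathcal A|K})$ with no audits.

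## 3 Testing an Ellipsoid in One Layer

Fix a layer $h$ and a function $V^+$ on the next layer with values in $[0,(H-h)/H]$. In either model $Q:=Q_{V^+}=\phi^\top\theta$, with $\phi$ known and $\theta$ unknown. Suppose that $\theta$ lies in a known ellipsoid $c+C\mathbb B$.

We design a routine that promises an optimistic value at each state. Before it falls far behind this promise, it returns an accurate equation for $\theta$ in a direction in which the ellipsoid is long.

### 3.1 Algorithm

For each triple $(s,a,b)$, define
$$\chi=\mathbf 1\{\|C^\top\phi\|>1\},\qquad \bar\phi=(1-\chi)\phi,\qquad \psi=\frac{C^\top\phi}{\max\{1,\|C^\top\phi\|\}},\qquad w=\|\psi\|.$$
Let $z_1,\dots,z_{2d}$ be the signed coordinate vectors of length $\sqrt d$. At a state $s$, call $v$ *feasible* if some distribution $\pi$ on $[2d]\times\mathcal A$ satisfies
$$\sum_{j,a}\pi(j,a)\big(\bar\phi^\top(c+Cz_j)+\chi-v\big)\ge0\quad\text{for all }b,\tag{1}$$
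$$\sum_{a}\pi(j,a)\big(\bar\phi^\top c+w-v\big)\ge0\quad\text{for all }j,b.\tag{2}$$
Constraint (1) expresses optimism. Constraint (2) keeps the strategy nearly maximin after conditioning on $j$, which is what will control the variance.

Let $V(s)$ be the largest feasible multiple of $1/T$ in $[0,(H-h+1)/H]$, and let $\pi_s$ be a corresponding distribution. If none is feasible, take $V(s)=0$ and $\pi_s$ uniform. Binary search over linear programs computes both.

The routine has parameters $p\in(0,1]$, $\Gamma\ge\sqrt d$ and $\iota\ge1$. Set
$$\sigma=6\sqrt{K\iota}+432\,d\,\Gamma^2\iota/p,\qquad \Delta=9d^{3/2}\Gamma\sigma.$$
Below, $t$ counts visits to layer $h$, and a subscript $t$ on $\phi,\psi,w$ denotes evaluation at $(s_t,a_t,b_t)$. Sums over $a$ are evaluated at $(s_t,a,b_t)$.

> **Algorithm 1: Test$(c,C,V^+)$**
>
> Start all accumulators at zero. At visit $t$:
>
> 1. Draw $(j_t,a_t)\sim\pi_{s_t}$ and play $a_t$. Set $\delta_t=r_t+V^+(s_t')-V(s_t)$.
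> 2. Draw $o_t\sim\mathrm{Bernoulli}(p)$ independently. Audit this step if $o_t=1$.
> 3. For each $i\in[d]$, add $o_t\psi_t[i]^2$ to $R_i$, add $o_t\psi_t[i]\phi_t$ to $X_i$, and add $o_t\psi_t[i](r_t+V^+(s'_t))$ to $Y_i$.
> 4. Add $\delta_t$ to $D$. For each $j\in[2d]$, add $\frac{o_t}{p}\sum_a\pi_{s_t}(j,a)\bar\phi$ to $X'_j$, and add $\mathbf 1\{j_t=j\}\delta_t+\frac{o_t}{p}\sum_a\pi_{s_t}(j,a)(V(s_t)-\chi)$ to $Y'_j$.
> 5. If some $R_i\ge4\Gamma^2\iota$, return $(x,y)=(X_i,Y_i)/(4\Gamma\iota)$.
> 6. If some $\|C^\top X'_j\|\ge\Gamma\sigma$, return $(x,y)=(X'_j,Y'_j)/\sigma$.
> 7. If $D\ge0$, reset $D$ and all $X'_j,Y'_j$ to zero.

Every term that requires knowing $b_t$ is multiplied by $o_t$, so the routine uses only audited actions.

### 3.2 Analysis of Algorithm 1

**Theorem 3.1.** *Suppose that $\theta\in c+C\mathbb B$ and that the call lasts at most $K$ visits. It may be interrupted at any time. Let $\mathcal V$ be a fixed, nonempty, finite class of $[0,1]$-valued functions on layer $h+1$. Then:*

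*(a) $V(s)\ge\mathrm{val}\,Q(s,\cdot,\cdot)-1/T$ for every $s$.*

*With probability at least $1-25d^2K^2|\mathcal V|e^{-\iota}$, the following also hold.*

*(b) At all times, $\sum_t\delta_t\ge-\Delta$.*

*(c) A returned pair satisfies $|y-x^\top\theta|\le1$, $\|C^\top x\|\ge\Gamma$ and $\|x\|\le KL$.*

*(d) In a linear game, a returned pair comes with known weights $\alpha_t\in[-1,1]$ and an unknown vector $\bar x$ such that $\|C^\top(x-\bar x)\|\le1$ and*
$$\Big|\sum_t\alpha_t\big(r_t+W(s_t')\big)-\bar x^\top\theta_h(W)\Big|\le1\quad\text{for all }W\in\mathcal V.$$

*Proof Sketch of Theorem 3.1.* Let $U$ be the total slack of (1) at the opponent's actions since the last reset. As long as line 6 has not fired, $D$ is within $\Delta$ of $U$. Since $U\ge0$, this bounds $D$ from below. Since $D\le1$, it also bounds $U$ from above.

Constraint (2) turns the bound on $U$ into a bound of order $\Delta/p$ on the variance caused by auditing. The resulting error $\sqrt{\Delta\iota/p}$ is below $\sigma$ once $\sigma$ is of order $1/p$. Appendix B gives the details. ∎

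## 4 Markov Games with Few Audits

### 4.1 Algorithm

We run one test per layer. Let $1\le n\le T$ and $p=n/(2T)$.

> **Algorithm 2**
>
> Repeat the following *phase* until the last episode ends.
>
> 1. Set $V_{H+1}=0$. For $h=H,\dots,1$, form an ellipsoid $(c_h,C_h)$ from the pairs returned so far at layer $h$. Start Test$(c_h,C_h,V_{h+1})$ and call its value function $V_h$.
> 2. Play each layer with its test. When a test returns, store its output, interrupt the other tests, and begin a new phase at the next step.
>
> If audit $n+1$ is ever requested, play arbitrarily from then on.

It remains to specify the ellipsoids. Throughout, let
$$M=\lceil d\log_2(2K^3L^4)\rceil,\qquad\beta=2\sqrt M.$$

### 4.2 Analysis for Linear Mixture Games

Let $(x_i,y_i)$ be the pairs stored at layer $h$. We use
$$G=L^{-2}I+\sum_ix_ix_i^\top,\qquad c_h=G^{-1}\sum_ix_iy_i,\qquad C_h=\beta G^{-1/2},$$
with $\Gamma=\beta$ and $\iota=\ln(25d^2T^5)$.

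**Theorem 4.1.** *In a linear mixture game, Algorithm 2 runs in polynomial time and makes at most $n$ audits. Against every opponent,*
$$\mathbb E\,\mathrm{Reg}=\tilde O\big(d^3H^2\sqrt K+d^5H^3K/n\big).$$

*Proof Sketch of Theorem 4.1.* Each returned pair doubles $\det G$ at its layer, so there are at most $HM+1$ phases. The terms $\delta_t$ telescope within an episode, and each phase loses at most $H\Delta+1$. See Appendix C. ∎

### 4.3 Extension to Linear Games

In a linear game the parameter $\theta_h(V_{h+1})$ changes with $V_{h+1}$. The variance bound behind an old equation does not apply to the new parameter, and discarding old equations would cost a factor exponential in $H$.

Part (d) of Theorem 3.1 offers a way out. Old data still measure every $\theta_h(W)$ accurately, but along the unknown directions $\bar x_i$ rather than the known $x_i$. Least squares therefore recovers $\theta_h(W)$ up to one unknown linear distortion that is common to all $W$. We learn this distortion as a second parameter, of dimension $d^2$.

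**Theorem 4.2.** *In a linear game, Algorithm 2 with the ellipsoids of Appendix D runs in polynomial time, independent of the number of states, and makes at most $n$ audits. Against every opponent,*
$$\mathbb E\,\mathrm{Reg}=\tilde O\big(d^7H^2\sqrt K+d^{12}H^3K/n\big).$$

Together with Theorem 2.3, this determines the exponent for every budget.

**Corollary 4.3.** *Let $n=\lceil K^\zeta\rceil$ with $\zeta\in[0,1]$, and suppose Assumption 2.1 or 2.2 holds. In both models, the infimum of the exponents $\alpha$ for which a polynomial-time learner guarantees expected regret $\mathrm{poly}(d,H,L,|\mathcal A|,|\mathcal B|)K^\alpha$ is $\max\{1/2,\,1-\zeta\}$.*

*Proof.* Theorems 4.1 and 4.2 give the upper bound. Theorem 2.3 with $q$ large excludes $\alpha<1-\zeta$. Two-armed bandits exclude $\alpha<1/2$ (Auer et al., 2002). ∎

## 5 Conclusion

Observing the opponent has computational value in linear Markov games, and $\sqrt K$ observations already give the best possible dependence on $K$. With fewer, the polynomial-time regret scales as $K/n$. Our lower bounds are conditional on cryptographic assumptions. They match the upper bounds in $K$ and $n$, but we have not optimized the powers of $d$ and $H$, and finding the right ones remains open.

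# Appendix

## A Proof of Theorem 2.3

In both constructions, episode $k$ is played at state $k$. The reward is Bernoulli with mean $\frac12+\frac14F_k(a,b)$, where $F_k\in[-1,1]$ is a known affine function of $\kappa$. Thus the parameter is $\theta=(1,\kappa)$, and the features will have norm at most one. The opponent draws $b_k$ independently from a distribution $\nu_k$ that depends on $\kappa$.

**Lemma A.1.** *Suppose that every $\nu_k$ puts mass at least $1-\eta$ on a fixed action $b^\circ$. Suppose also that the mean reward of $a$ against $\nu_k$ is an efficiently computable function of $a$ and $f_k$ alone. Then, for any efficiently computable $\tau:\mathcal A\to\{-1,0,1\}$, the learner's actions satisfy*
$$\frac1K\,\mathbb E\sum_k\tau(a_k)(2f_k-1)\le6n\eta+o(1),$$
*where the expectation includes the key.*

*Proof.* Consider a *blind* run, in which every audit is answered with $b^\circ$. Couple it with the real run, so that the two agree until the learner audits a step with $b_k\ne b^\circ$.

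In the blind run, condition on the key, the learner's coins and all rewards. This fixes the actions and the audited steps. The conditional law of $b_k$ is proportional to $\nu_k(b)\Pr(r_k\mid a_k,b)$. All these likelihoods lie in $[1/4,3/4]$, so $b_k\neq b^\circ$ has conditional probability at most $3\eta$. Hence the runs differ with probability at most $3n\eta$, and the expectations of the displayed average differ by at most $6n\eta$.

The blind run can be simulated in polynomial time from the features and $f_1,\dots,f_K$. If these bits are uniform, $a_k$ is independent of $f_k$ and the average has mean zero. By pseudorandomness, its mean under the actual bits is $o(1)$. ∎

### A.1 Proof of part (i)

**The game.** For $y\in\{0,1\}$, let $\mathcal G_y$ be the $k$th branching program with an added return edge from $t_y$ to the source. An edge is *active* if it is the return edge or its label is true. Each graph has the same number of edges, fewer than $2N$, so we can index the edges uniformly in $k$.

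The learner's actions are the pairs $(y,e)$, with $e$ an edge of $\mathcal G_y$. The opponent has the action $b^\circ$, with $F_k=0$, and the following actions for each $y'\in\{0,1\}$. They have $F_k=0$ when $y\ne y'$. When $y=y'$, the payoffs are as follows.

| Opponent's action | $F_k$ against $(y,e)$ |
|---|---|
| $(y',v)$, for a node $v$ | $\mathbf 1\{\mathrm{tail}(e)=v\}-\mathbf 1\{\mathrm{head}(e)=v\}$ |
| $(y',\star)$ | $-\mathbf 1\{e\text{ is inactive}\}$ |
| $(y',e')$, for an edge $e'$ | $\mathbf 1\{e=e'\}$ |

Each entry is affine in at most one key bit.

**The value.** In $\mathcal G_{f_k}$, the computation path and the return edge form an active cycle. The uniform distribution on this cycle has expected $F_k\ge0$ against every opponent action. So the value is at least $1/2$.

**The opponent.** Let $\bar y=1-f_k$. The active edges of $\mathcal G_{\bar y}$ are acyclic. Indeed, a cycle would use the return edge and then follow the computation path, which stops at $t_{f_k}$.

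Choose a topological rank $\mathrm{rk}(v)\in\{0,\dots,N-1\}$ that increases along active edges, and set
$$\gamma(e)=\mathrm{rk}(\mathrm{head}(e))-\mathrm{rk}(\mathrm{tail}(e))+N\mathbf 1\{e\text{ is inactive}\}-1\in[0,2N].$$
Give weight $\mathrm{rk}(v)$ to $(\bar y,v)$, weight $N$ to $(\bar y,\star)$, and weight $\gamma(e)$ to $(\bar y,e)$. The total weight is at most $6N^2$. The weighted sum of payoffs is exactly $-1$ against every $(\bar y,e)$, and exactly $0$ against every $(f_k,e)$.

Let $\epsilon=1/(144N^2(n+1))$. The distribution $\nu_k$ plays each of these actions with probability $\epsilon$ times its weight, and otherwise plays $b^\circ$. The mean reward of $(y,e)$ is then $\frac12-\frac\epsilon4\mathbf 1\{y\ne f_k\}$. Hence the value is exactly $1/2$, and $\nu_k$ is minimax optimal.

**The regret.** Apply Lemma A.1 with $\eta=6N^2\epsilon$ and $\tau(y,e)=2y-1$. Since $6n\eta\le1/4$, for large $\lambda$ we have
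$$\mathbb E\,\mathrm{Reg}=\frac\epsilon8\,\mathbb E\sum_k\big(1-\tau(a_k)(2f_k-1)\big)\ge\frac{\epsilon K}{16}.$$
Some key attains this bound. ∎

### A.2 Proof of part (ii)

For large $\lambda$ no $f_k$ is identically zero, by pseudorandomness. Fix an assignment to the at most $\ell$ inputs of $f_k$ that makes it $1$. Let $D_k$ count the positions where $\kappa$ disagrees with this assignment. Then $D_k$ is affine in $\kappa$, and $\Pr(D_k=0)\ge2^{-\ell}$.

Set $\epsilon=2^{-\ell}/(48\ell(n+1))$. The learner has actions $0,1$, and the opponent has actions $b^\circ,b'$. Define
$$F_k(0,\cdot)=0,\qquad F_k(1,b^\circ)=\epsilon(1-2D_k),\qquad F_k(1,b')=1.$$
The value is at least $\frac12+\frac\epsilon4\mathbf 1\{D_k=0\}$. The opponent plays $b'$ with probability
$$\frac{2\epsilon(f_k-1+D_k)}{1+\epsilon(2D_k-1)}.$$
This number is zero when $D_k=0$, and lies in $[0,2\ell\epsilon]$ otherwise. It makes the mean reward of action $1$ equal to $\frac12+\frac\epsilon4(2f_k-1)$.

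Apply Lemma A.1 with $\eta=2\ell\epsilon$ and $\tau(a)=a$. Since $6n\eta\le2^{-\ell}/4$, for large $\lambda$ we have
$$\mathbb E\,\mathrm{Reg}\ge\frac{\epsilon K}{4}\Big(2^{-\ell}-\frac{2^{-\ell}}4-o(1)\Big)\ge\frac{\epsilon2^{-\ell}K}{8}.$$
Again some key attains the bound. ∎

## B Analysis of Algorithm 1 and Proof of Theorem 3.1

Write $\theta=c+Cz^*$ with $\|z^*\|\le1$, and let $\bar Q=\bar\phi^\top\theta+\chi$. Checking the cases $\chi=0$ and $\chi=1$ gives
$$\bar Q\in[0,1],\qquad 0\le\bar Q-Q\le\chi\le w^2,\qquad \|C^\top\bar\phi\|\le w,\qquad \bar Q\le\bar\phi^\top c+w\le\bar Q+2w.\tag{3}$$

**Part (a).** Since $\|z^*\|_1\le\sqrt d$, we can write $z^*=\sum_j\lambda_jz_j$ as a convex combination. Let $\mu$ be maximin for $Q(s,\cdot,\cdot)$, and take $\pi(j,a)=\lambda_j\mu(a)$.

The left side of (1) equals $\sum_a\mu(a)(\bar Q-v)$. By (3), the left side of (2) is at least $\lambda_j$ times this sum. Since $\bar Q\ge Q$, every $v\le\mathrm{val}\,Q(s,\cdot,\cdot)$ is feasible. That value lies in $[0,(H-h+1)/H]$, so (a) follows.

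**A one-step variance bound.** Let $\mathbb E_t$ condition on the history, $s_t$ and $b_t$. With $\pi=\pi_{s_t}$, define
$$\Phi_{t,j}=\sum_a\pi(j,a)\bar\phi,\qquad g_{t,j}=\sum_a\pi(j,a)(\bar Q-V(s_t)),\qquad \omega_t^2=\sum_{j,a}\pi(j,a)w^2.$$
Let $u_t\ge0$ be the left side of (1) at $b_t$ and $v=V(s_t)$. Then
$$\sum_jg_{t,j}=u_t+\sum_j(z^*-z_j)^\top C^\top\Phi_{t,j}.\tag{4}$$
By (3), there are $\xi_{t,j}\ge0$ with
$$\mathbb E_t[\mathbf 1\{j_t=j\}\delta_t]=g_{t,j}-\xi_{t,j},\qquad\sum_j\xi_{t,j}\le\omega_t^2.\tag{5}$$

Jensen's inequality gives $\sum_j\|C^\top\Phi_{t,j}\|\le\sum_{j,a}\pi(j,a)w\le\omega_t$. Also $\|z^*-z_j\|\le2\sqrt d$. By (2) and (3), $g_{t,j}\ge-2\sum_a\pi(j,a)w$. Hence $g:=\sum_j|g_{t,j}|$ satisfies
$$g\le u_t+2\sqrt d\,\omega_t+4\omega_t\le u_t+6\sqrt d\,\omega_t.$$
Since also $g\le1$, we get $g^2\le u_t+6\sqrt d\,\omega_tg\le u_t+g^2/2+18d\omega_t^2$. Therefore
$$g_{t,j}^2\le2u_t+36d\,\omega_t^2.\tag{6}$$

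**Concentration.** We use the Azuma–Hoeffding inequality and the following form of Freedman's inequality (see Beygelzimer et al., 2011). For martingale differences $|Z_t|\le B$ and a fixed $0<\gamma\le1/B$, with probability at least $1-2e^{-\iota}$,
$$\Big|\sum_tZ_t\Big|\le\gamma\sum_t\mathbb E[Z_t^2\mid\text{past}]+\iota/\gamma.$$

Set all summands to zero after the call ends, and let $\gamma_0=1/(108d^{3/2}\Gamma)$. With the probability stated in the theorem, a union bound gives the following for all intervals $I\subseteq[K]$ and all $i,j$.

- **(E1)** If $Z_t$ is $\delta_t$, or $\mathbf 1\{j_t=j\}\delta_t$, or $\mathbf 1\{j_t=j\}(r_t+W(s'_t))$ with $W\in\mathcal V$, then $|\sum_I(Z_t-\mathbb E_tZ_t)|\le\sqrt{2K\iota}\le\sigma/4$.
- **(E2)** $p\sum_I\omega_t^2\le2\sum_Io_tw_t^2+4\iota$.
- **(E3)** $|\sum_I(o_t/p-1)(C^\top\Phi_{t,j})[i]|\le\sum_I(C^\top\Phi_{t,j})[i]^2+\iota/p$.
- **(E4)** $|\sum_I(o_t/p-1)g_{t,j}|\le\gamma_0\sum_Ig_{t,j}^2+\iota/(\gamma_0p)$.
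- **(E5)** For $W\in\mathcal V\cup\{V^+\}$,
$$\Big|\sum_Io_t\psi_t[i]\big(r_t+W(s_t')-Q_W(s_t,a_t,b_t)\big)\Big|\le\frac1{4\Gamma}\sum_Io_t\psi_t[i]^2+\Gamma\iota.$$

Here (E2)–(E5) use $\gamma=1/2$, $p$, $\gamma_0p$ and $1/\Gamma$, respectively. For (E5) we also condition on $a_t$ and $o_t$. The rest of the proof is deterministic on this event.

**Part (b).** We have $\sum_to_tw_t^2=\sum_iR_i$. By line 5, this sum never exceeds $4d\Gamma^2\iota+1$. So by (E2), the total $\Omega=\sum_t\omega_t^2$ over the call satisfies
$$\Omega\le14d\Gamma^2\iota/p\le\sigma/4.\tag{7}$$

Consider any moment just after line 4. Let $I$ be the visits since the last reset, $U=\sum_Iu_t$, and $\bar X_j=\sum_I\Phi_{t,j}$. Summing (E3) over $i$ gives
$$\|C^\top(X'_j-\bar X_j)\|\le\Omega+d\iota/p\le\sigma/2.\tag{8}$$
Line 6 has not fired earlier, so $\|C^\top X'_j\|\le\Gamma\sigma+1/p$. Thus $\|C^\top\bar X_j\|\le2\Gamma\sigma$. Now (4), (5), (7) and (E1) give
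$$|D-U|\le2d\cdot2\sqrt d\cdot2\Gamma\sigma+\sigma/2\le\Delta-1.$$
Since $U\ge0$, we have $D\ge-\Delta$. Each earlier stretch between resets has a nonnegative sum of $\delta_t$, so (b) follows.

Line 7 also ensures $D\le1$. Hence
$$U\le\Delta.\tag{9}$$

**Parts (c) and (d) when line 6 returns.** By construction,
$$Y'_j-\theta^\top X'_j=\sum_I\Big(\mathbf 1\{j_t=j\}\delta_t-\frac{o_t}pg_{t,j}\Big).$$
By (6), (7) and (9), $\sum_Ig_{t,j}^2\le2\Delta+9d\sigma\le27d^{3/2}\Gamma\sigma$. So (E1), (5) and (E4) give
$$|Y'_j-\theta^\top X'_j|\le\frac\sigma4+\Omega+27\gamma_0d^{3/2}\Gamma\sigma+\frac{\iota}{\gamma_0p}\le\sigma.$$
Each of the four terms is at most $\sigma/4$, the last because $\Gamma\ge\sqrt d$. The bound $\|C^\top x\|\ge\Gamma$ is the stopping rule, and $\|x\|\le KL/(p\sigma)\le KL$. This proves (c).

For (d), take $\alpha_t=\mathbf 1\{t\in I,\ j_t=j\}/\sigma$ and $\bar x=\bar X_j/\sigma$. The bound on $x-\bar x$ follows from (8). The conditional mean of $\mathbf 1\{j_t=j\}(r_t+W(s'_t))$ differs from $\Phi_{t,j}^\top\theta_h(W)$ by at most $\sum_a\pi(j,a)\chi\le\omega_t^2$. So (E1) and (7) complete the proof.

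**Parts (c) and (d) when line 5 returns.** Here $R_i\le5\Gamma^2\iota$, so the right side of (E5) over the whole call is at most $4\Gamma\iota$. This gives $|y-x^\top\theta|\le1$. It also gives (d), with $\bar x=x$ and $\alpha_t=o_t\psi_t[i]/(4\Gamma\iota)$.

Finally, $(C^\top X_i)[i]\ge R_i\ge4\Gamma^2\iota$, so $\|C^\top x\|\ge\Gamma$. Clearly $\|x\|\le KL$. ∎

## C Analysis of Algorithm 2 and Proof of Theorem 4.1

We first record two standard facts about least squares.

**Lemma C.1.** *Let $x_1,\dots,x_k\in\mathbb R^{d'}$, and let $G_i=B^{-2}I+\sum_{l\le i}x_lx_l^\top$.*

*(i) If $\|\theta\|\le B$ and $|y_i-x_i^\top\theta|\le1$ for all $i$, then $\|G_k^{-1}\sum_ix_iy_i-\theta\|_{G_k}\le1+\sqrt k$.*

*(ii) If $k\le K$, and $\|x_i\|\le B'$ and $\|x_i\|_{G_{i-1}^{-1}}\ge1$ for all $i$, then $k\le d'\log_2(1+KB^2B'^2)$.*

*Proof.* The error in (i) is $G_k^{-1}\big(\sum_ix_i(y_i-x_i^\top\theta)-B^{-2}\theta\big)$. The matrix with columns $G_k^{-1/2}x_i$ has operator norm at most one, and $\|B^{-2}\theta\|_{G_k^{-1}}\le1$. This gives (i).

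For (ii), each vector at least doubles the determinant, while $\det(B^2G_k)\le(1+KB^2B'^2)^{d'}$. ∎

Call a test *sound* if its ellipsoid contains its parameter. Call it *successful* if the conclusions of Theorem 3.1 hold for it.

**Lemma C.2.** *Let $\iota\ge\ln(25d^2T^5|\mathcal V|)$ at every layer. Suppose that, as long as all tests of earlier phases were successful, each new test is sound and the number of phases is at most $P$. Then*
$$\mathbb E\,\mathrm{Reg}\le2+P(H\Delta+1)+6K/n.$$

*Proof.* First ignore the cap on audits. There are at most $HT\le T^2$ calls. Apply Theorem 3.1 conditionally at the start of each. With probability at least $1-1/T$, all calls are sound and successful.

On this event, part (a) and backward induction give $V_1\ge V^*-H/T$ in every phase. In an episode contained in one phase, the terms $\delta$ sum to $\sum_hr_h-V_1(s_1)$. Each phase change during an episode alters this identity by at most one. By part (b), the sum of all $\delta$ is at least $-PH\Delta$. Therefore $\mathrm{Reg}\le KH/T+P(H\Delta+1)$.

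Regret is always at most $K$, so the failure event contributes at most one. The number of requested audits is binomial with mean $n/2$, and exceeds $n$ with probability at most $e^{-n/6}$. Enforcing the cap therefore costs at most $Ke^{-n/6}\le6K/n$. ∎

*Proof of Theorem 4.1.* Take $\mathcal V=\{0\}$. The parameter $\theta_h$ is the same in all phases. By Theorem 3.1(c), each stored pair has error at most one, and has $\|x\|_{G^{-1}}\ge\Gamma/\beta=1$ when it is added.

Lemma C.1 shows that each layer stores at most $M$ pairs and that $\|c_h-\theta_h\|_G\le1+\sqrt M\le\beta$. So Lemma C.2 applies with $P=HM+1$. Substituting $\Delta=\tilde O(d^2\sqrt K+d^4/p)$ gives the bound.

Each phase solves polynomially many linear programs, each with $2d|\mathcal A|$ variables and $O(d|\mathcal B|)$ constraints besides nonnegativity. ∎

## D Algorithm and Analysis for Linear Games

### D.1 Algorithm

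Set
$$Z=2dLT,\qquad M'=\lceil18d^2\log_2Z\rceil,\qquad \beta'=2\sqrt{M'},\qquad \Gamma=16\beta\beta'.$$
We describe one layer and drop its index. The layer keeps two lists.

**The permanent list** holds returned vectors $x_i$, together with their rewards, next states and weights $\alpha_t$. For any $W$, we can therefore compute $y_i(W)=\sum_t\alpha_t(r_t+W(s'_t))$ and
$$G=L^{-2}I+\sum_ix_ix_i^\top,\qquad\tilde\theta(W)=G^{-1}\sum_ix_iy_i(W).$$

**The temporary list** holds pairs $(\xi_l,\upsilon_l)\in\mathbb R^{d^2}\times\mathbb R$. Let
$$\Lambda=Z^{-8}I+\sum_l\xi_l\xi_l^\top,\qquad\mathrm{vec}\,\hat\Theta=\Lambda^{-1}\sum_l\xi_l\upsilon_l,$$
with the convention $(x\otimes v)^\top\mathrm{vec}\,\Theta=x^\top\Theta v$.

**The ellipsoid.** Given $V^+=V_{h+1}$, put $\tilde\theta=\tilde\theta(V^+)$. Define the positive definite matrix $S$ by
$$\|x\|_S^2=2\beta'^2\|x\otimes\tilde\theta\|_{\Lambda^{-1}}^2+8\beta^2\|x\|_{G^{-1}}^2.$$
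Obtain $c$ and $C$ by rounding the entries of $\hat\Theta\tilde\theta$ and $2S^{1/2}$ to the nearest multiples of $Z^{-3}$.

**The update.** Suppose the test returns $(x,y)$. If $\|x\|_{G^{-1}}\ge1$, add $x$ and its data to the permanent list and empty the temporary list. Otherwise add $(x\otimes\tilde\theta,\,y)/(3\beta)$ to the temporary list.

**The class $\mathcal V$.** Each list has at most $K$ items. Regardless of success, $\|x\|\le KL$, $|y|\le K$ and $|y_i(W)|\le K$. Consequently,
$$Z^{-2}I\preceq G\preceq Z^3I,\qquad\|\tilde\theta\|\le Z^3,\qquad\|\xi_l\|\le Z^4.\tag{10}$$
It follows that the entries of $(c,C)$ are bounded by a fixed power of $Z$.

In a linear game, the value function of a test at a given layer depends only on $(c,C)$. It therefore belongs to a fixed class with log-cardinality $O(d^2\ln Z)$. At layer $h$ we take $\mathcal V$ to be this class for layer $h+1$, or $\{0\}$ if $h=H$. We choose $\iota=O(d^2\ln Z)$ as Lemma C.2 requires.

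### D.2 Proof of Theorem 4.2

We verify the hypothesis of Lemma C.2. Assume that all tests of earlier phases were successful.

**Rounding.** By (10), $S^{1/2}\succeq Z^{-2}I$. Both rounding errors have norm at most $dZ^{-3}/2\le Z^{-2}/4$. Hence, for every $x$,
$$|x^\top(c-\hat\Theta\tilde\theta)|\le\tfrac14\|x\|_S,\qquad\tfrac74\|x\|_S\le\|C^\top x\|\le3\|x\|_S.\tag{11}$$

**The number of phases.** By Lemma C.1(ii), the permanent list has at most $M$ items. When an item enters the temporary list, Theorem 3.1(c) and (11) give
$$256\beta^2\beta'^2=\Gamma^2\le18\beta'^2\|x\otimes\tilde\theta\|^2_{\Lambda^{-1}}+72\beta^2.$$
Thus $\|x\otimes\tilde\theta\|_{\Lambda^{-1}}\ge3\beta$. By Lemma C.1(ii) and (10), the temporary list never has more than $M'$ items. So there are at most $P=H(M+1)(M'+1)$ phases.

**A common distortion.** Let $\bar x_i$ be the vector from Theorem 3.1(d) for permanent item $i$. By (11) and the definition of $S$, we have $\|x_i-\bar x_i\|_{G^{-1}}\le1/\beta$ when the item is created. This remains true later, because $G$ only grows. Therefore
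$$\sum_i\|x_i-\bar x_i\|_{G^{-1}}^2\le M/\beta^2=1/4.$$
Define $E=G^{-1}\sum_ix_i(\bar x_i-x_i)^\top$. The matrix with columns $G^{-1/2}x_i$ has operator norm at most one, so $\|G^{1/2}EG^{-1/2}\|\le1/2$.

Thus $\Theta=(I+E)^{-1}$ exists and satisfies $\|\Theta v\|_G\le2\|v\|_G$ for all $v$. By (10), $\|\mathrm{vec}\,\Theta\|\le2\sqrt d\,Z^{5/2}\le Z^4$. The matrix $\Theta$ changes only when the permanent list changes.

For $W\in\mathcal V$, part (d) gives $y_i(W)=\bar x_i^\top\theta(W)+\varepsilon_i$ with $|\varepsilon_i|\le1$. Hence
$$\tilde\theta(W)=(I+E)\theta(W)+G^{-1}\Big(\sum_ix_i\varepsilon_i-L^{-2}\theta(W)\Big).$$
As in Lemma C.1(i), the last term has $G$-norm at most $1+\sqrt M\le\beta$. Multiplying by $\Theta$ gives
$$\|\theta(W)-\Theta\tilde\theta(W)\|_G\le2\beta\quad\text{for all }W\in\mathcal V.\tag{12}$$

**Soundness.** Every current temporary item was created under the current permanent list, with some $V^+\in\mathcal V$ and with $\|x\|_{G^{-1}}<1$. By Theorem 3.1(c) and (12), it satisfies
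$$|y-x^\top\Theta\tilde\theta(V^+)|\le1+2\beta\le3\beta.$$
So $|\upsilon_l-\xi_l^\top\mathrm{vec}\,\Theta|\le1$, and Lemma C.1(i) gives $\|\mathrm{vec}(\hat\Theta-\Theta)\|_\Lambda\le\beta'$.

For the current $V^+$ and every $x$, it follows that
$$|x^\top(\theta(V^+)-\hat\Theta\tilde\theta)|\le\beta'\|x\otimes\tilde\theta\|_{\Lambda^{-1}}+2\beta\|x\|_{G^{-1}}\le\|x\|_S.$$
By (11), $|x^\top(\theta(V^+)-c)|\le\|C^\top x\|$ for all $x$. This is equivalent to $\theta(V^+)\in c+C\mathbb B$, so the new test is sound.

**Regret and running time.** We have $P=\tilde O(Hd^3)$, $\Gamma=\tilde O(d^{3/2})$ and $\iota=\tilde O(d^2)$. Hence $\Delta=\tilde O(d^4\sqrt K+d^9/p)$, and Lemma C.2 gives the stated bound.

Value functions are evaluated only at visited states, of which there are $O(T)$. Each evaluation takes $O(\ln 2T)$ linear programs, so the running time is polynomial and does not depend on the number of states. ∎
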